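# A PROOF OF THE FLiRTI BOUND THAT'S DECOMPOSITION-FREE

Claude

*Autonomous unpublished manuscript*

The main theorem of James, Wang and Zhu (2009) bounds the pointwise error of FLiRTI, an estimate of the coefficient function in functional linear regression. Its proof imports an $L_2$ bound for the Dantzig selector and a theorem identifying the lasso with the Dantzig selector. Existing proofs of the $L_2$ bound decompose the estimation error into sparse pieces. We give a short, self-contained proof of the pointwise bound that uses neither imported result and constructs no such decomposition. It consists of one elementary inequality, applied twice. The argument covers both fitting procedures and gives the theorem under a weaker design condition and with a smaller constant.

**1. Introduction.** Functional linear regression describes a scalar response in terms of an observed curve through the model

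$$
Y_i=\beta_0+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
$$

The FLiRTI method of James, Wang and Zhu (2009) looks for an estimate of $\beta(t)$ with a sparse derivative. It turns (1) into a sparse linear model, which is fitted by the lasso [Tibshirani (1996)] or the Dantzig selector [Candès and Tao (2007)]. Their Theorem 1, on which their other bounds and convergence rates rest, controls $|\hat\beta(t)-\beta(t)|$ at every $t$.

The work in that theorem lies in a lemma deduced from Candès and Tao (2007) and James, Radchenko and Lv (2009). The central difficulty is that the design condition concerns only sparse vectors, while the error $h$ in the fitted coefficients need not be sparse. Two remedies are standard. The "block approach" sorts $h$ and cuts it into a chain of sparse blocks [Candès, Romberg and Tao (2006), Candès and Tao (2007), Candès (2008), Cai, Xu and Zhang (2009)]. The "convex approach" represents the tail of $h$ as an average of sparse vectors [Cai and Zhang (2013, 2014), Xu and Xu (2013)].

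In this paper we leave the tail of $h$ intact. It enters the problem only through inner products, so we select the large coordinates of the *other* vector in each inner product. There are just two such vectors. The first lists the correlations of the predictors with the fit produced by the largest coordinates of $h$. The second evaluates the fitted curve at $t$. The same inequality handles both.

Section 2 sets up the estimate and Section 3 states the results. Section 4 compares the argument with earlier ones. The complete proof of the main theorem is in Appendix A, and its Gaussian consequence is derived in Appendix B.

**2. FLiRTI methodology.** Here we recall the construction of James, Wang and Zhu (2009). As in their theorem, $\beta_0=0$.

2.1. *The model.* Fix a basis $\mathbf B(t)\in\mathbb R^p$ and an invertible $p$ by $p$ matrix $A$, typically a finite difference matrix. Write

$$
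\beta(t)=\mathbf B(t)^T\eta+e(t),\qquad \omega_p=\sup_t|e(t)|,\qquad \gamma=A\eta .
$$

Let $X$ have rows $\int X_i(t)\mathbf B(t)^T\,dt$, and put $V=XA^{-1}$. Let $D_v$ be the diagonal matrix of the column norms of $V$, which must be nonzero for the estimate to be defined. Set

$$
\tilde V=VD_v^{-1},\qquad G=\tilde V^T\tilde V,\qquad b=D_v\gamma,\qquad a(t)^T=\mathbf B(t)^TA^{-1}D_v^{-1}.
$$

Then $b$ has the same support as $\gamma$. With $\varepsilon_i^*=\varepsilon_i+\int X_i(t)e(t)\,dt$, we have

$$
Y=\tilde Vb+\varepsilon^*,\qquad \beta(t)=a(t)^Tb+e(t). \tag{2}
$$

2.2. *The two fitting procedures.* Given $\lambda\ge0$, the FLiRTI estimate is $\hat\beta(t)=a(t)^T\hat b$. Here $\hat b$ is any solution of the Dantzig selector problem

$$
\min_x\|x\|_1\quad\text{subject to}\quad\|\tilde V^T(Y-\tilde Vx)\|_\infty\le\lambda, \tag{3}
$$

or of the lasso problem

$$
\min_x\ \tfrac12\|Y-\tilde Vx\|_2^2+\lambda\|x\|_1. \tag{4}
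$$

For the lasso only, the original theorem has one further hypothesis. With $D_\lambda=\operatorname{diag}(\operatorname{sign}\hat b_j)$, it reads

$$
u=(D_\lambda GD_\lambda)^{-1}\mathbf 1\ge0\quad\text{and}\quad\|GD_\lambda u\|_\infty\le1. \tag{5}
$$

Since $D_\lambda$ vanishes outside the active set $J=\{j:\hat b_j\ne0\}$, the inverse is taken on $J$, and $u$ is zero elsewhere.

**3. Theoretical results.** Call a vector $S$-sparse if it has at most $S$ nonzero coordinates. Following Candès and Tao (2005), let $\delta_S$ and, for $S+S'\le p$, $\theta_{S,S'}$ be the smallest constants such that

$$
\big|\|\tilde Vx\|_2^2-\|x\|_2^2\big|\le\delta_S\|x\|_2^2,\qquad
|x^TGx'|\le\theta_{S,S'}\|x\|_2\|x'\|_2
$$

whenever $x$ is $S$-sparse, $x'$ is $S'$-sparse and their supports are disjoint. Both constants are nondecreasing in their indices. We write $x_T$ for the vector equal to $x$ on the index set $T$ and zero elsewhere.

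3.1. *The nonasymptotic bound.* In our notation the constants of James, Wang and Zhu (2009) are

$$
\alpha_{n,p}(t)=\sqrt n\,\|a(t)\|_2,\qquad
C_{n,p}(t)=\frac{4\alpha_{n,p}(t)}{1-\delta_{2S}-\theta_{S,2S}}.
$$

Our proof involves only $2S$ coordinates of $a(t)$, so we also define

$$
\alpha^*_{n,p}(t)=\sqrt n\max_{|W|\le 2S}\|a(t)_W\|_2\le\alpha_{n,p}(t).
$$

THEOREM 1. *Suppose that $\gamma$ is $S$-sparse, that $2S\le p$, that $\delta_S+\theta_{S,S}<1$ and that*

$$
\|\tilde V^T\varepsilon^*\|_\infty\le\lambda. \tag{6}
$$

*Let $\hat b$ solve (3), or let it solve (4) and satisfy (5). Then, for all $t\in[0,1]$,*

$$
|\hat\beta(t)-\beta(t)|\le\frac1{\sqrt n}\,\frac{2\sqrt2\,\alpha^*_{n,p}(t)}{1-\delta_S-\theta_{S,S}}\,\lambda\sqrt S+\omega_p. \tag{7}
$$

*In particular, under the stronger design condition $\delta_{2S}+\theta_{S,2S}<1$,*

$$
|\hat\beta(t)-\beta(t)|\le\frac1{\sqrt n}\,C_{n,p}(t)\,\lambda\sqrt S+\omega_p. \tag{8}
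$$

Statement (8) is Theorem 1 of James, Wang and Zhu (2009), with $S=S_p$. Bound (7) can be considerably smaller. For instance, if the coordinates of $a(t)$ have equal magnitude, then $\alpha^*_{n,p}(t)=\sqrt{2S/p}\,\alpha_{n,p}(t)$.

3.2. *Gaussian errors.* Theorem 1 is deterministic. For completeness we record the usual choice of $\lambda$ that makes (6) likely.

THEOREM 2. *Let $p\ge2$ and $\phi\ge0$. Suppose that the design is fixed, that $\int|X_i(t)|\,dt\le M$ for all $i$ and that $\varepsilon\sim N(0,\sigma^2I)$. If*

$$
\lambda=\sigma\sqrt{2(1+\phi)\log p}+M\omega_p\sqrt n,
$$

*then (6) holds with probability at least $1-\{p^\phi\sqrt{\pi(1+\phi)\log p}\}^{-1}$. If instead $\varepsilon^*\sim N(0,\sigma^2I)$, the same is true with the term $M\omega_p\sqrt n$ omitted.*

This is Theorem 2 of James, Wang and Zhu (2009), with a correction that does not affect Theorem 1. Their probability has $4\pi$ in place of $\pi$, which accounts for only one Gaussian tail. For orthonormal columns and $e=0$, the probability that (6) fails is asymptotic to our bound as $p\to\infty$, so the correction is needed.

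**4. Discussion.** The saving in our proof is best seen by listing the steps it removes. The block approach partitions the sorted error into about $p/S$ blocks and compares the $L_2$ norm of each block with the $L_1$ norm of its predecessor. It merges the first two blocks, applies restricted orthogonality to each remaining block and sums. An $L_2$ estimate of the tail then recovers the full error. The convex approach avoids the chain of blocks but needs a sparse representation lemma, which Cai and Zhang (2014, Lemma 1.1) prove by induction on the support size with explicitly constructed weights. It also finishes with an $L_2$ estimate of the tail. In Appendix A the single display (11) replaces both the decomposition and the tail estimate. The single display (13) replaces the equivalence theorem for the lasso, because we need only compare $\hat b$ with $b$.

The closest earlier work is that of Cai and Zhang (2013), simplified by Xu and Xu (2013). The condition $\delta_S+\theta_{S,S}<1$, its sharpness and the corresponding $L_2$ bound for the Dantzig selector are due to Cai and Zhang. Their proofs also test $Gh$ against the $S$ largest coordinates of $h$. The constraints (12), and the $L_1$ comparison that opens the proof of Lemma 1, are standard and appear in Candès and Tao (2007).

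The threshold step in (11) is classical. It is a discrete form of the inequality of Steffensen (1918), and is dual to the sparse representation lemma. A related passage to dual norms, attributed to Rudelson, is used by Needell and Tropp (2009) to bound the action of a matrix on nonsparse vectors. Candès and Tao (2005) use $\theta$ to control a vector of correlations on small sets when constructing dual certificates. Condition (5) comes from James, Radchenko and Lv (2009), and (13) is the weak duality calculation for (3); see also Asif and Romberg (2010). Our contribution is to arrange these ideas so that one inequality gives both the design estimate and the pointwise bound.

## APPENDIX A: PROOF OF THEOREM 1

We begin with the inequality that will be used twice.

LEMMA 1. *Let $b,h\in\mathbb R^p$ and $1\le S\le p/2$. Suppose that $b$ is $S$-sparse and $\|b+h\|_1\le\|b\|_1$. Let $T$ index the $S$ largest values of $|h_j|$, with ties broken arbitrarily. Then for every $c\in\mathbb R^p$ there is a set $U$ of $S$ indices, disjoint from $T$, such that*

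$$
\sum_{j\notin T}|c_jh_j|\le\|c_U\|_2\|h_T\|_2. \tag{9}
$$

PROOF. If $K$ is the support of $b$, then $\|b\|_1\ge\|b+h\|_1\ge\|b\|_1-\|h_K\|_1+\|h_{K^c}\|_1$. Hence $\|h\|_1\le2\|h_K\|_1\le2\|h_T\|_1$. With $m=\|h_T\|_1/S$, this and the choice of $T$ give

$$
\sum_{j\notin T}|h_j|\le Sm\qquad\text{and}\qquad|h_j|\le m\quad\text{for }j\notin T. \tag{10}
$$

Let $U$ index the $S$ largest values of $|c_j|$ outside $T$, and let $\tau$ be the smallest of these values. Then $|c_j|-\tau$ is nonnegative on $U$ and nonpositive outside $T\cup U$. So, by (10),

$$
\begin{aligned}
\sum_{j\notin T}|c_jh_j|
&=\sum_{j\notin T}(|c_j|-\tau)|h_j|+\tau\sum_{j\notin T}|h_j|\\
&\le m\sum_{j\in U}(|c_j|-\tau)+\tau Sm
=\frac{\|c_U\|_1\|h_T\|_1}{S}\le\|c_U\|_2\|h_T\|_2,
\end{aligned} \tag{11}
$$

where the last step is the Cauchy–Schwarz inequality. □

PROOF OF THEOREM 1. Put $h=\hat b-b$, $z=\tilde V^T\varepsilon^*$ and $r=\tilde V^T(Y-\tilde V\hat b)$, so that $Gh=z-r$ by (2). We first check that

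$$
\|Gh\|_\infty\le2\lambda\qquad\text{and}\qquad\|\hat b\|_1\le\|b\|_1. \tag{12}
$$

For the Dantzig selector both are immediate, since $\|r\|_\infty\le\lambda$ and (6) says that $b$ is feasible. For the lasso, optimality in each coordinate gives $\|r\|_\infty\le\lambda$, and $r_j=\lambda\operatorname{sign}\hat b_j$ on $J$. Thus the first inequality holds again. By (5), the vector $s=GD_\lambda u$ satisfies $s_j=\operatorname{sign}\hat b_j$ on $J$ and $\|s\|_\infty\le1$. Since $u\ge0$, the second inequality follows from

$$
\|\hat b\|_1-\|b\|_1\le s^Th=u^TD_\lambda(z-r)=\sum_{j\in J}u_j(z_j\operatorname{sign}\hat b_j-\lambda)\le0. \tag{13}
$$

If $S=0$, then (12) forces $\hat b=b=0$ and the theorem is trivial. Otherwise Lemma 1 applies; let $T$ be as defined there.

First take $c=Gh_T$, and let $U$ be the set given by the lemma. As $U$ and $T$ are disjoint,

$$
\|c_U\|_2^2=c_U^TGh_T\le\theta_{S,S}\|c_U\|_2\|h_T\|_2,
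$$

so $\|c_U\|_2\le\theta_{S,S}\|h_T\|_2$. By (12) and (9),

$$
2\lambda\sqrt S\,\|h_T\|_2\ \ge\ h_T^TGh\ =\ \|\tilde Vh_T\|_2^2+\sum_{j\notin T}c_jh_j\ \ge\ (1-\delta_S-\theta_{S,S})\|h_T\|_2^2 .
$$

Therefore

$$
\|h_T\|_2\le\frac{2\lambda\sqrt S}{1-\delta_S-\theta_{S,S}}. \tag{14}
$$

Next take $c=a(t)$, and let $U'$ be the set given by the lemma. By the Cauchy–Schwarz inequality on $T$ and by (9) outside $T$,

$$
|a(t)^Th|\le\big(\|a(t)_T\|_2+\|a(t)_{U'}\|_2\big)\|h_T\|_2\le\sqrt{2/n}\;\alpha^*_{n,p}(t)\,\|h_T\|_2. \tag{15}
$$

Since $\hat\beta(t)-\beta(t)=a(t)^Th-e(t)$, inequalities (14) and (15) give (7). Finally, (8) follows because $\delta_S\le\delta_{2S}$, $\theta_{S,S}\le\theta_{S,2S}$ and $2\sqrt2\,\alpha^*_{n,p}(t)\le4\alpha_{n,p}(t)$. □

## APPENDIX B: PROOF OF THEOREM 2

Each coordinate of $\varepsilon^*-\varepsilon$ is at most $M\omega_p$ in absolute value, and the columns $\tilde V_j$ have norm one. Hence

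$$
|\tilde V_j^T\varepsilon^*|\le\sigma|Z_j|+M\omega_p\sqrt n,
$$

where $Z_j=\tilde V_j^T\varepsilon/\sigma$ is standard normal. For $x=\sqrt{2(1+\phi)\log p}$, the union bound and the Gaussian tail inequality give

$$
P\Big(\max_j|Z_j|>x\Big)\le\frac{2p\,e^{-x^2/2}}{x\sqrt{2\pi}}=\frac1{p^\phi\sqrt{\pi(1+\phi)\log p}}.
$$

This proves the first claim. For the second, apply the same bound to $Z_j=\tilde V_j^T\varepsilon^*/\sigma$. □
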